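# Priced α-pass: A Tight 10/11-Approximation for Clique Inference with Potts Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing in collective graphical models repeatedly solves a clique inference problem. Each of $n$ vertices takes one of $R$ values, and the score is the sum of the vertex potentials and a Potts clique potential. Gupta, Sarawagi and Diwan showed that their α-pass algorithm achieves the ratio $13/15$ in time $O(Rn\log n)$.

We make two contributions. First, we give a $(10/11-\varepsilon)$-approximation that runs in time $O_\varepsilon(Rn)$. Like α-pass, it scans the values in a constant number of passes and stores $O_\varepsilon(n)$ words. We prove unconditionally that $10/11$ is the exact threshold for such algorithms. For unrestricted algorithms, exceeding $10/11$ by a constant in almost linear time would solve a case of the light bulb problem in almost linear time.

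Second, we obtain the ratio $\frac{8h}{8h+1}-\varepsilon$ in time $O(Rn)+O_{h,\varepsilon}(R^{h+1}\log R)$. Generalized α-pass spends $O(R^{2h}n\log n)$ for the ratio $\frac{8h}{8h+1}$, so the exponent is asymptotically halved. The exponent must grow with the accuracy unless FPT = W[1].

## 1 Introduction

Collective models for information extraction couple many small Markov random fields through large cliques that reward agreement. Computing a message from such a clique is an optimization problem in its own right. For the Potts potential, it asks for an assignment $\mathbf v=(v_1,\dots,v_n)$ that maximizes

$$F(\mathbf v)=\sum_{j=1}^n\psi_{jv_j}+\lambda\sum_v n_v^2 .$$

Here $\lambda>0$, and $n_v$ counts the vertices with value $v$. Approximation ratios refer to nonnegative $\psi$, while additive bounds hold for arbitrary real $\psi$.

Gupta, Sarawagi and Diwan [1, 2] proved that this problem is NP-hard. Their α-pass algorithm gives one value α to a well chosen set of vertices and lets the others choose individually. Its ratio is exactly $13/15$. They also generalized it to subsets of $q$ values, at a cost of $O(R^qn\log n)$. In [1] they proved the ratio $8/9$ for $q=2$ and conjectured $\frac{4q}{4q+1}$ in general. We treat the general bound as known (see the journal version [2]) and compare against it in Table 1.

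| Algorithm | Ratio | Time |
|---|---|---|
| α-pass | $13/15$ | $O(Rn\log n)$ |
| Priced α-pass (Theorem 3.4) | $10/11-\varepsilon$ | $O(\varepsilon^{-6}Rn)$ |
| Generalized α-pass, $q=2h$ | $\frac{8h}{8h+1}$ | $O(R^{2h}n\log n)$ |
| Generalized priced α-pass (Theorem 3.7) | $\frac{8h}{8h+1}-\varepsilon$ | $O(Rn)+O_{h,\varepsilon}(R^{h+1}\log R)$ |

*Table 1: Guarantees for Potts clique inference.*

### Contributions

Our first contribution is the best possible ratio for algorithms that work as α-pass does. Call an algorithm *pass-based* if it reads the columns $\psi_{\cdot v}$ in a fixed order, possibly several times, and outputs an assignment at the end. The α-pass algorithm needs two passes and $O(n)$ words. We reach $10/11-\varepsilon$ with $O_\varepsilon(1)$ passes and $O_\varepsilon(n)$ words. In contrast, reaching $10/11+\varepsilon$ in a constant number of passes needs $\Omega_\varepsilon(R)$ bits, even when $n=O_\varepsilon(\log R)$ and computation is free. Our algorithm also lowers the additive error from the $\lambda n^2/4$ of [1] to $(1/6+\varepsilon)\lambda n^2$, and $1/6$ is optimal in the same sense.

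The algorithm repeats α-pass while raising the prices of vertices that are claimed too often. This is the Lagrangian method for fractional packing [3], with online gradient updates [4]. It then applies Kleinberg–Tardos rounding [5] in its exponential clock form [6]. Similar rounding of fractional clusters is used in correlation clustering [7]. Our rounding gives priority to one largest set. The main technical step, Theorem 3.1, bounds its loss in terms of the size of that set.

Our second contribution is a faster approximation scheme. It combines Theorem 3.1 with two standard devices, partial enumeration and sampling of vertices (see [8] for the latter in coverage problems). It runs in linear time whenever $n\ge R^h\log R$.

### Outline

Section 2 restates the problem in terms of packings. Section 3.1 analyzes the priced pass. Section 3.2 contains the hardness result, the $10/11$ bound and its tightness. Section 3.3 gives the approximation scheme, and Section 4 concludes.

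## 2 Potts Clique Potentials and Packings

We write $\langle f\rangle=\frac1n\sum_jf_j$. The *size* $|S|$ of a vertex set is its cardinality **divided by $n$**. Replacing $\psi$ by $\psi/(\lambda n)$ and $F$ by $F/(\lambda n^2)$, we assume from now on that

$$F(\mathbf v)=\langle\psi_{jv_j}\rangle+\sum_v(n_v/n)^2 .$$

Let $\mathbf v^*$ be optimal and let $F^*=F(\mathbf v^*)$. If $\psi\ge0$, every constant assignment scores at least 1, so $F^*\ge1$. Running times count arithmetic operations.

A *bonus vector* $\theta\in\mathbb R^R_{\ge0}$ defines

$$M_j=\max_v(\psi_{jv}+2\theta_v),\qquad H(\theta)=\langle M\rangle-\sum_v\theta_v^2,\qquad r_{jv}=M_j-\psi_{jv}\ge0 .$$

The *default* of vertex $j$ is a value attaining $M_j$. The most important case is $\theta=0$.

**Definition 2.1.** A *block* is a vertex set $S$ together with a value α. Its cost is $r(S)=\frac1n\sum_{j\in S}r_{j\alpha}$. A *packing* $P$ is a family of disjoint blocks, and

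$$C(P)=\sum_{S\in P}|S|^2,\qquad r(P)=\sum_{S\in P}r(S),\qquad \operatorname{gain}(P)=C(P)-r(P).$$

The *completion* of $P$ gives the vertices of each block the value of that block, and all other vertices their defaults.

**Claim 2.1.** *The completion of $P$ scores at least $H(\theta)+\operatorname{gain}(P)$. In particular, the default assignment scores at least $H(\theta)$.*

*Proof.* Let $q_v$ be the size of the set of vertices outside $P$ with default $v$. The vertex score is $\langle M\rangle-r(P)-2\sum_v\theta_vq_v$. The clique score is at least $C(P)+\sum_vq_v^2$. Finally, $q_v^2-2\theta_vq_v\ge-\theta_v^2$. ∎

Fix $0<\delta\le1/2$. We use two discretizations.

*Sizes.* Let $\Gamma$ be the set of positive multiples of $\lceil\delta n\rceil/n$ that are at most 1. It has at most $1/\delta$ elements, each at least δ. To *trim* a packing, shrink each block to the largest possible size in $\Gamma\cup\{0\}$ and discard empty blocks. This does not increase the cost. Each block loses size less than δ, so $C(P)$ falls by at most $\sum_S2\delta|S|\le2\delta$.

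*Bonuses.* Let Θ be the set of bonus vectors whose entries are multiples of δ with sum at most 1. It has at most $(R+1)^{1/\delta}$ elements. Suppose $a_v\ge0$ and $\sum_va_v\le1$. Rounding each $a_v$ down to a multiple of δ gives $\theta\in\Theta$ with

$$\sum_v(2\theta_va_v-\theta_v^2)=\sum_va_v^2-\sum_v(a_v-\theta_v)^2\ge\sum_va_v^2-\delta. \tag{1}$$

For $a_v=n_v/n$ we call θ the *rounded histogram* of $\mathbf v$. In that case (1) gives $H(\theta)\ge F(\mathbf v)-\delta$.

## 3 Algorithms for Clique Inference

### 3.1 The Priced Pass

Algorithm 1 keeps a price $y_j\ge0$ for each vertex. We write $y(S)=\frac1n\sum_{j\in S}y_j$.

> **Algorithm 1: PricedPass$(a,\mu)$**
>
> **Input:** costs $r\ge0$, a size $a\in\Gamma$, and a slope $\mu\in[0,1]$. **Output:** a packing.
>
> Set $y=0$ and $T=\lceil6/\delta^4\rceil$. For $t=1,\dots,T$:
>
> 1. Let the *leader* $L_t$ minimize $r(L)+y(L)$ over blocks of size $a$.
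> 2. Let the *follower* $B_t$ maximize the density $(\mu|B|^2-r(B)-y(B))/|B|$ over blocks whose size lies in Γ and is at most $a$. Put $\omega_t=1/|B_t|$ if this density is positive, and $\omega_t=0$ otherwise.
> 3. Put $\ell_t=\mathbf 1_{L_t}+\omega_t\mathbf 1_{B_t}$ and update $y\leftarrow\max(0,\,y+\delta^2(\ell_t-1))$ coordinatewise.
>
> Then round as follows.
>
> 4. Put $z_t=\omega_t/T$ and $x_j=\sum_{t:j\in B_t}z_t$. Let $u_j$ be the fraction of rounds with $j\notin L_t$, and put $w_j=\max(u_j,x_j)$.
> 5. Start independent exponential clocks, one of rate $z_t$ for each follower and one of rate $w_j-x_j$ for each vertex. A clock of rate 0 never rings. Vertex $j$ watches its own clock and those of the followers containing it. Let $X_t$ be the set of vertices for which the clock of $B_t$ rings first.
> 6. Independently choose $L$ uniformly from $L_1,\dots,L_T$. Form the packing consisting of $L$ and the sets $X_t\setminus L$, where $X_t\setminus L$ has the value of $B_t$. Return it, or return the empty packing if its gain is negative.

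For a given value and size, the cheapest block is found by linear-time selection. A round therefore takes one pass and $O(Rn/\delta)$ time, and Algorithm 1 takes $O(\delta^{-5}Rn)$ time.

Fix a nonempty packing $P=\{S_1,S_2,\dots\}$ with sizes in Γ, whose largest block $S_1$ has size $a$. Put

$$s=\sum_{i\ge2}|S_i|^2,\qquad \hat s=\sum_tz_t|B_t|^2,\qquad \rho=\frac1T\sum_tr(L_t)+\sum_tz_tr(B_t).$$

**Claim 3.1.** *If $r(P)\le1$, then $\mu\hat s-\rho\ge\mu s-r(P)-\delta$ and $\langle w\rangle\le1-a+\delta$.*

*Proof.* Let $V^*=\mu s-r(P)\ge-1$ and $V_t=\omega_t(\mu|B_t|^2-r(B_t))-r(L_t)\le1$. The average of the $V_t$ is $\bar V=\mu\hat s-\rho$.

Let $y$ be the prices at the start of round $t$. Then $r(L_t)+y(L_t)\le r(S_1)+y(S_1)$. Also,

$$\omega_t\big(\mu|B_t|^2-r(B_t)-y(B_t)\big)\ge\sum_{i\ge2}\big(\mu|S_i|^2-r(S_i)-y(S_i)\big),$$

because the left side is nonnegative and at least the density of each $S_i$, and $\sum_i|S_i|\le1$. Since $\sum_iy(S_i)\le\langle y\rangle$, these two inequalities give $\langle y(\ell_t-1)\rangle\le V_t-V^*$.

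Next, $(\ell_t-1)^2\le\omega_t^2\mathbf 1_{B_t}+1$, so $\langle(\ell_t-1)^2\rangle\le2/\delta$. The update therefore raises $\langle y^2\rangle$ by at most $2\delta^2(V_t-V^*+\delta)$. Summing over the rounds, the final prices satisfy

$$0\le\langle y^2\rangle\le2\delta^2T(\bar V-V^*+\delta)\le6\delta^2T .$$

This proves the first assertion.

The final prices also satisfy $y\ge\delta^2\sum_t(\ell_t-1)=\delta^2T(x-u)$ and $y\ge0$. Hence $y\ge\delta^2T(w-u)$. By Cauchy–Schwarz, $\langle w-u\rangle\le\sqrt{6/(\delta^2T)}\le\delta$. Since $\langle u\rangle=1-a$, the second assertion follows. ∎

**Claim 3.2.** *The packing formed in step 6 has expected cost at most ρ.*

*Proof.* The leader has expected cost $\frac1T\sum_tr(L_t)$. If $j\in B_t$ and $z_t>0$, then $j\in X_t\setminus L$ with probability $u_jz_t/w_j\le z_t$. ∎

**Claim 3.3.** *Suppose $\mu=2\tau(1-\tau+\kappa)$ with $\tau,\kappa\in[0,1]$, and $\langle w\rangle\le1-a+\delta$. Then*

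$$\mathbb E\sum_t|X_t\setminus L|^2\ge\mu\hat s-2\tau^2a^2-\kappa^2(1-a)^2-6\delta .$$

*Proof.* Write $\langle\!\langle\cdot\rangle\!\rangle$ for the average over all $n^2$ ordered pairs of vertices. Put $\sigma_{ij}=\sum_{t:\,i,j\in B_t}z_t$, so that $\langle\!\langle\sigma_{ij}\rangle\!\rangle=\hat s$. Put

$$K_{ij}=\frac{\sigma_{ij}}{w_i+w_j-\sigma_{ij}}\in[0,1].$$

Throughout, a term with a factor $\sigma_{ij}=0$ is read as zero.

For $i\ne j$, the clocks watched by $i$ or $j$ have total rate $w_i+w_j-\sigma_{ij}$. The two vertices lie in a common $X_t$ exactly when the first of these clocks is one that both watch. This has probability $K_{ij}$. For $i=j$ the probability is $\sigma_{ii}/w_i\ge K_{ii}$. Applying Jensen's inequality to the choice of $L$, and then using $u\le w$ and $K_{ij}\le1$, we get

$$\mathbb E\sum_t|X_t\setminus L|^2\ge\mathbb E\sum_t\langle u\mathbf 1_{X_t}\rangle^2\ge\langle\!\langle u_iu_jK_{ij}\rangle\!\rangle\ge\langle\!\langle w_iw_jK_{ij}\rangle\!\rangle-\big(\langle w\rangle^2-\langle u\rangle^2\big). \tag{2}$$

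Suppose $\sigma_{ij}>0$, and let $g=\frac1{w_i}+\frac1{w_j}-\frac{\sigma_{ij}}{w_iw_j}>0$. Then $w_iw_jK_{ij}=\sigma_{ij}/g$. The elementary inequalities

$$\frac1g\ge2\tau-\tau^2g,\qquad \frac{\tau^2\sigma_{ij}^2}{w_iw_j}\ge2\tau\kappa\sigma_{ij}-\kappa^2w_iw_j$$

give

$$w_iw_jK_{ij}\ge\mu\sigma_{ij}-\tau^2\sigma_{ij}\frac{1-w_i}{w_i}-\tau^2\sigma_{ij}\frac{1-w_j}{w_j}-\kappa^2w_iw_j. \tag{3}$$

This also holds when $\sigma_{ij}=0$.

Followers have size at most $a$, so $\frac1n\sum_j\sigma_{ij}\le ax_i\le aw_i$. Moreover $1-w_i\le1-u_i$, where $1-u$ is nonnegative and has mean $a$. Hence $\langle\!\langle\sigma_{ij}(1-w_i)/w_i\rangle\!\rangle\le a^2$. Averaging (3) yields

$$\langle\!\langle w_iw_jK_{ij}\rangle\!\rangle\ge\mu\hat s-2\tau^2a^2-\kappa^2\langle w\rangle^2 .$$

Substitute this into (2), and use $\langle u\rangle=1-a$ and $\langle w\rangle^2\le(1-a)^2+3\delta$. ∎

**Theorem 3.1.** *Let $\tau,\kappa\in[0,1]$ and $\mu=2\tau(1-\tau+\kappa)\le1$. For every $P$ as above, the output $Q$ of PricedPass$(a,\mu)$ satisfies*

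$$\mathbb E\operatorname{gain}(Q)\ge\operatorname{gain}(P)-\big[(1-\mu)s+2\tau^2a^2+\kappa^2(1-a)^2\big]-7\delta .$$

*Proof.* If $r(P)>1$, then $\operatorname{gain}(P)<0\le\operatorname{gain}(Q)$. Otherwise the leader contributes $a^2$, and Claims 3.1–3.3 give

$$\mathbb E\operatorname{gain}(Q)\ge a^2+\mu s-r(P)-2\tau^2a^2-\kappa^2(1-a)^2-7\delta .$$

Now use $\operatorname{gain}(P)=a^2+s-r(P)$. ∎

### 3.2 Clique Inference for Potts Potentials

We first show that no fixed polynomial running time is likely to allow ratios arbitrarily close to 1. The reduction uses complementary sets to test consistency, as is usual for covering problems [9].

**Theorem 3.2.** *Unless FPT = W[1], no deterministic algorithm achieves the ratio $1-\varepsilon$ for all ε in time $f(1/\varepsilon)(Rn)^{O(1)}$ with $f$ computable.*

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard [10]. Given a graph with independent color classes $V_1,\dots,V_k$, it asks for a clique with one node of each color. Assume that $k\ge3$ and that there are at least $K=\binom k2$ edges.

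Identify the nodes with distinct nonzero vectors in $\Omega=\mathbb F_2^d$, with $d$ minimal. Put $Z_u=\{\omega:u\cdot\omega=1\}$. For each color $i$, arrange the other colors in a cycle, with successor map $\pi_i$.

The vertices of our instance are the triples $(i,j,\omega)$ with colors $i\ne j$ and $\omega\in\Omega$. The values are the edges. The *support* of an edge $uu'$, with $u\in V_i$ and $u'\in V_j$, is the union of

$$\{(i,j)\}\times Z_u,\quad\{(i,\pi_i(j))\}\times\overline{Z_u},\quad\{(j,i)\}\times Z_{u'},\quad\{(j,\pi_j(i))\}\times\overline{Z_{u'}} .$$

It has size $1/K$. A value has potential 2 on its support and 0 elsewhere.

The supports of the edges of a multicolored clique partition the vertices. So if a clique exists, $F^*\ge2+1/K$.

Suppose none exists, and take any $K$ edges. Either two of them have the same pair of colors, or there is one edge for each pair. In the second case, for some $i$ and $j$, the edges with colors $\{i,j\}$ and $\{i,\pi_i(j)\}$ have different endpoints in $V_i$. In both cases two supports share at least a quarter of a copy of Ω. Thus any $K$ supports have a union of size at most $1-\frac1{8K}$.

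Consider any assignment. Let $e$ be the size of the set of vertices with potential 0. Let $a_1\ge a_2\ge\cdots$ be the sizes of the value classes after these vertices are removed. The removal lowers the clique score by at most $2e$, so $F\le2(1-e)+2e+\sum_ia_i^2$. We have $a_1\le\frac1K$ and $a_K\le\frac1K-\frac1{8K^2}$. With $m=\sum_{i<K}a_i\le1-\frac1K$, this gives

$$F\le2+\frac mK+(1-m)\Big(\frac1K-\frac1{8K^2}\Big)\le2+\frac1K-\frac1{8K^3}.$$

Taking $\varepsilon=1/(24K^3)$ separates the two cases. ∎

We now state the main algorithm, for $0<\varepsilon\le1/2$.

> **Algorithm 2: Priced α-pass**
>
> Put $\delta=\varepsilon/10$ and $\theta=0$. Return the best assignment $\hat{\mathbf v}$ among:
>
> 1. the default assignment and the $R$ constant assignments;
> 2. for each size in Γ, the completion of the cheapest single block of that size;
> 3. for each $a\in\Gamma$ and $\mu\in\{2/3,\,16/25\}$, the completion of PricedPass$(a,\mu)$.

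It takes $O(\varepsilon^{-6}Rn)$ time, $O(\varepsilon^{-5})$ passes and $O(\varepsilon^{-4}n)$ words.

There is also a deterministic variant. Every outcome $Q$ of the rounding uses only the at most $2T$ values of the leaders and followers. Apply (1) to the total sizes that $Q$ gives to these values. The resulting $\theta\in\Theta$ has $H(\theta)\ge H(0)+\operatorname{gain}(Q)-\delta$. So, instead of rounding, we may maximize $H$ over the at most $(2T+1)^{1/\delta}$ vectors of Θ supported on these values, and take the default assignment of the maximizer. By Claim 2.1 this adds δ to the error of Theorem 3.1. It adds $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}n$ to the time. The analysis below covers both variants.

Let $A=\mathbb EF(\hat{\mathbf v})$. Let $P$ be obtained by trimming the packing formed by the value classes of $\mathbf v^*$. Put

$$W=H(0)+\operatorname{gain}(P)\ge F^*-2\delta,\qquad D=W-A-8\delta .$$

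Then

$$F^*\le A+D+\varepsilon. \tag{4}$$

If $P$ is empty, the default assignment gives $D<0$, and the next two theorems follow from (4). So assume $P$ is nonempty. Let $a\ge b\ge c$ be the sizes of its three largest blocks $S_1,S_2,S_3$, adding empty blocks if necessary. Put $C=C(P)=a^2+s$.

**Claim 3.4.** *The following three bounds hold:*

$$D\le s,\qquad 9D\le3s+2a^2+(1-a)^2,\qquad 25D\le9C+1-2a .$$

*Proof.* The cheapest block of size $a$ has gain at least $a^2-r(S_1)\ge\operatorname{gain}(P)-s$. By Claim 2.1 this gives the first bound. Theorem 3.1 with $(\tau,\kappa)=(\frac13,\frac13)$ has $\mu=\frac23$ and gives the second. With $(\tau,\kappa)=(\frac25,\frac15)$ it has $\mu=\frac{16}{25}$ and gives $25D\le9s+8a^2+(1-a)^2=9C+1-2a$. ∎

We begin with the additive bound, which is the easier one.

**Theorem 3.3.** *For arbitrary real vertex potentials, $\mathbb EF(\hat{\mathbf v})\ge F^*-\frac16-\varepsilon$.*

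*Proof.* By (4), it suffices to show $D\le1/6$.

- If $a\le\frac12$, then $s\le a(1-a)$, so $9D\le1+a\le\frac32$.
- If $\frac12\le a\le\frac23$, then $s\le(1-a)^2$, so $9D\le4(1-a)^2+2a^2$. This convex function is at most $\frac32$ at both endpoints.
- If $a\ge\frac23$, then $D\le s\le\frac19$. ∎

The ratio needs one more ingredient. The $13/15$ proof in [1] compares the optimum with a constant assignment. We also compare it with assignments that merge only its largest classes.

**Claim 3.5.** *If $\psi\ge0$, then*

$$A\ge D+1+(a+b)^2-C,\qquad 2A\ge D+2+(a+b+c)^2-C .$$

*Proof.* Let $k\in\{2,3\}$ and $U=S_1\cup\dots\cup S_k$, so that $|U|\in\Gamma$. Let $\alpha_i$ be the value of $S_i$, and put $p_i=\frac1n\sum_{j\in S_i}\psi_{j\alpha_i}$. Let $p=\max_{i\le k}p_i$, and let α be the value of a block attaining it. The constant assignment α shows that $A\ge1+p$.

For $j\in S_i$ we have $r_{j\alpha}\le M_j=r_{j\alpha_i}+\psi_{j\alpha_i}$. Apply this to the other $k-1$ blocks. It shows that $U$, with value α, costs at most $r(P)+(k-1)p$. Step 2 of Algorithm 2 therefore gives

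$$A\ge H(0)+|U|^2-r(P)-(k-1)p\ge W-C+|U|^2-(k-1)(A-1).$$

Rearrange and use $W-A\ge D$. ∎

**Theorem 3.4.** *If $\psi\ge0$, then $\mathbb EF(\hat{\mathbf v})\ge\big(\frac{10}{11}-\varepsilon\big)F^*$.*

*Proof.* We show that $A\ge10D$. Then (4) gives $F^*\le\frac{11}{10}A+\varepsilon$, and the theorem follows because $F^*\ge1$.

**Case 1: $a>3b$.** Here $D\le s\le b(1-a)\le a(1-a)/3\le1/12$, while $A\ge1$.

**Case 2: $a\le3b$ and $c\le a/2$.** Put $e=1-a-b$ and $s'=s-b^2$. Then $s'\le ce\le ae/2$. By Claim 3.4,

$$\begin{aligned}9D-\big(1+(a+b)^2-C\big)&\le3a^2+3b^2-2ab-2a+4s'\\&=(a-b)(a-3b)+4s'-2ae\le0 .\end{aligned}$$

The first inequality of Claim 3.5 now gives $A\ge10D$.

**Case 3: $c>a/2$.** Put $m=a+b+c$ and $e=1-m$. By the second inequality of Claim 3.5, it suffices to show $19D\le2+m^2-C$. Since $25D\le9C+1-2a$, this follows from

$$196\,C\le31+38a+25m^2. \tag{5}$$

We have $C\le a^2+b^2+c^2+ce$. Using $1\ge m^2+2me$ and $a=am+ae$, the right side of (5) is at least

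$$56m^2+38am+(62m+38a)e .$$

As $62m+38a\ge224c\ge196c$, it remains to prove

$$196(a^2+b^2+c^2)\le56m^2+38am\qquad\text{for }a\ge b\ge c\ge a/2 .$$

This inequality is homogeneous, so take $m=1$. The region is then a triangle, and the left side minus the right side is convex. It is enough to check the corners:

| $(a,b,c)$ | Left side | Right side |
|---|---|---|
| $(\frac13,\frac13,\frac13)$ | $196/3$ | $206/3$ |
| $(\frac25,\frac25,\frac15)$ | $1764/25$ | $1780/25$ |
| $(\frac12,\frac14,\frac14)$ | $147/2$ | $150/2$ |

This proves (5). ∎

#### 3.2.1 Tightness of the ratio

We now show that no pass-based algorithm with small memory does better. The reduction from set disjointness is in the spirit of the lower bound of McGregor and Vu for maximum coverage [8]. The use of a private value for each vertex comes from the tight example in [1].

A family of vertex sets defines an instance with one value for each member. That value has potential $4/3$ on the member and 0 elsewhere. For $0<\gamma<1/2$, call the family *γ-generic* if, for every $h\ge1$, any $h$ members have a union of size at most $1-2^{-h}+\gamma$.

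**Claim 3.6.** *The instance of a γ-generic family has $F^*\le\frac53+\frac43\gamma$.*

*Proof.* Consider an assignment with class sizes $a_1\ge a_2\ge\cdots$. Let $e$ be the size of the set of vertices with potential 0, and put $f=e+\gamma$. The vertex score is $\frac43(1-e)$, so it suffices to show $\sum_ha_h^2\le\frac13+\frac43f$.

Genericity gives $a_1+\dots+a_h\le1-2^{-h}+f$. The right sides are the partial sums of the sequence $\beta=(\frac12+f,\frac14,\frac18,\dots)$. Summation by parts gives $\sum a_h^2\le\sum a_h\beta_h$. By Cauchy–Schwarz,

$$\sum_ha_h^2\le\sum_h\beta_h^2=\tfrac13+f+f^2 .$$

This settles $f\le\frac13$. For $\frac13\le f\le\frac12$, the bound $a_1\le\frac12+f$ gives $\sum a_h^2\le\frac12+2f^2$. This is at most $\frac13+\frac43f$, because $(2f-1)(6f-1)\le0$. For $f\ge\frac12$, use $\sum a_h^2\le1$. ∎

**Claim 3.7.** *Let $k=\lceil\log_2(1/\gamma)\rceil$ and $n\ge10k\gamma^{-2}\ln(2N)$. Let $U_1,\dots,U_N$ be independent uniformly random vertex sets. With probability $1-o(1)$ as $N\to\infty$, every family consisting of singletons, empty sets, and at most one of $U_i,\overline{U_i}$ for each $i$ is γ-generic.*

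*Proof.* The condition is vacuous for $h>k$. Fix $h\le k$ distinct indices, and choose the set or its complement for each. The union has expected size $1-2^{-h}$. By Hoeffding's inequality, it exceeds this by $\gamma/2$ with probability at most $e^{-n\gamma^2/2}\le(2N)^{-5k}$. There are at most $k(2N)^k$ choices. Singletons add at most $k/n\le\gamma/2$ to a union of at most $k$ members. ∎

**Theorem 3.5.** *Fix $0<\varepsilon<1/11$. Suppose a randomized pass-based algorithm makes $p$ passes, keeps $m$ bits between columns, and has expected ratio at least $\frac{10}{11}+\varepsilon$. Then $pm=\Omega(\varepsilon R)$ on instances with arbitrarily large $R$ and $n=O_\varepsilon(\log R)$.*

*Proof.* In set disjointness, Alice and Bob hold $X,Y\subseteq\{1,\dots,N\}$ and must decide whether they intersect. Every bounded-error randomized protocol needs $\Omega(N)$ bits [11].

Put $\gamma=\varepsilon/2$, take the least $n$ allowed by Claim 3.7, and fix sets $U_i$ satisfying its conclusion. Alice's $i$-th set is $U_i$ if $i\in X$, and is empty otherwise. Bob's $i$-th set is $\overline{U_i}$ if $i\in Y$, and is empty otherwise. Bob also holds the $n$ singletons, so $R=2N+n$.

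If $X\cap Y=\emptyset$, every score is at most $\frac53+\frac23\varepsilon$ by Claim 3.6. If $i\in X\cap Y$, the partition $U_i,\overline{U_i}$ shows that $F^*\ge\frac43+\frac12=\frac{11}6$. No score exceeds $F^*$, so with probability at least $\varepsilon/2$ the output then scores at least

$$\Big(\frac{10}{11}+\frac\varepsilon2\Big)F^*\ge\frac53+\frac{11}{12}\varepsilon .$$

The players simulate the algorithm with at most $2pm$ bits of communication. They evaluate its output with $O(n\log R)$ further bits. Repeating this $O(1/\varepsilon)$ times decides disjointness with bounded error. Hence $pm+n\log R=\Omega(\varepsilon N)$. Since $n\log R=o(N)$, the theorem follows. ∎

When $F^*\ge11/6$, an expected additive error of $\frac16-\varepsilon$ implies the ratio $\frac{10}{11}+\frac6{11}\varepsilon$. So the same proof shows that the constant in Theorem 3.3 is tight.

These instances also give a barrier without any memory restriction. The light bulb problem asks for a planted correlated pair among random vectors [12]. We use the following detection version with noise γ. The input is two lists of $N$ subsets of $\{1,\dots,n\}$, where $n$ is a sufficiently large constant multiple of $\log N$. Either all the sets are independent and uniform, or some pair, one from each list, differs in at most $\gamma n$ elements. We know of no algorithm running in time $N^{1+o(1)}$ for any fixed $\gamma>0$.

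**Theorem 3.6.** *Fix $0<\varepsilon<1/11$. An algorithm with expected ratio $\frac{10}{11}+\varepsilon$ and running time $(Rn)^{1+o(1)}$ would solve this problem, with noise $\gamma=\varepsilon/4$, in time $N^{1+o(1)}$.*

*Proof.* Form the family consisting of the first list, the complements of the second list, and the singletons. In the independent case, Claims 3.6 and 3.7 give $F^*\le\frac53+\frac\varepsilon3$ with probability $1-o(1)$.

In the planted case, the two planted values give $F^*\ge\frac43(1-\gamma)+\frac12=\frac{11}6-\frac\varepsilon3$. With probability at least $\varepsilon/2$, the output then scores at least $(\frac{10}{11}+\frac\varepsilon2)F^*\ge\frac53+\frac7{12}\varepsilon$. Hence $O(1/\varepsilon)$ runs distinguish the two cases. ∎

### 3.3 Generalized Priced α-pass Algorithm

With more time, we can guess bonuses for the $h$ most frequent values. The priced pass then recovers half of the clique score of all the remaining values, with no loss in vertex score. Assume $R\ge2$.

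**Theorem 3.7.** *For every integer $h\ge1$ and $0<\varepsilon\le1/2$, a randomized algorithm running in time $O(Rn)+O_{h,\varepsilon}(R^{h+1}\log R)$ achieves*

$$\mathbb EF(\hat{\mathbf v})\ge F^*-\frac1{8h}-\varepsilon$$

*for arbitrary real vertex potentials. If $\psi\ge0$, its expected ratio is at least $\frac{8h}{8h+1}-\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/13$. We describe an enumeration procedure and then run it on a sample of the vertices.

**Step 1: enumeration.** Consider every $\theta\in\Theta$ with at most $h$ nonzero entries, and every $a\in\Gamma$. Run PricedPass$(a,\frac12)$ with the costs defined by θ, and keep the best completion. This takes time $O((1+R/\delta)^h\delta^{-6}Rn)$.

Let $a_1\ge a_2\ge\cdots$ be the class sizes of $\mathbf v^*$, padded with zeros, and let $\psi^*$ be its vertex score. Take θ to be the rounded sizes of the $h$ largest classes on their values, and zero elsewhere. Let $P$ be obtained by trimming the other classes.

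A vertex $j$ in $P$ has $M_j-r_{jv_j^*}=\psi_{jv_j^*}$. Every other vertex has $M_j\ge\psi_{jv_j^*}+2\theta_{v_j^*}$. Hence (1) and the trimming bound give

$$H(\theta)-r(P)\ge\psi^*+\sum_{i\le h}a_i^2-\delta,\qquad C(P)\ge\sum_{i>h}a_i^2-2\delta .$$

By Theorem 3.1 with $(\tau,\kappa)=(\frac12,0)$, one of the runs has $\mathbb E\operatorname{gain}(Q)\ge\frac12C(P)-r(P)-7\delta$. This is also true if $P$ is empty. By Claim 2.1, the expected score is at least

$$F^*-\frac12\sum_{i>h}a_i^2-9\delta\ge F^*-\frac1{8h}-9\delta,$$

since $\sum_{i>h}a_i^2\le a_h(1-ha_h)\le\frac1{4h}$.

**Step 2: sampling.** Let $N_\Theta$ be the number of vectors in Θ. Draw $n'=\lceil2\delta^{-2}\ln(2N_\Theta)\rceil=O(\delta^{-3}\log R)$ vertices uniformly with replacement, keeping their normalized potentials. Let $F'$ and $H'$ refer to this sampled instance. Run Step 1 on it to obtain $\mathbf v'$, and let $\theta'$ be the rounded histogram of $\mathbf v'$. On the full instance, return the better of the default assignment of $\theta'$ and a constant assignment. The running time is as claimed.

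Put $\Delta=H(0)-H'(0)$ and $\xi=\max_{\theta\in\Theta}|H(\theta)-H'(\theta)-\Delta|$. Changing the bonus vector from 0 to θ raises each $M_j$ by an amount in $[0,2]$. The expression inside the absolute value is the sampling error in the mean of these amounts. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\xi\le\sqrt{2\ln(2N_\Theta)/n'}\le\delta$.

Let $\theta^*$ be the rounded histogram of $\mathbf v^*$. By Claim 2.1 and (1),

$$F(\hat{\mathbf v})\ge H(\theta')\ge F'(\mathbf v')-\delta+\Delta-\xi,\qquad \max F'\ge H'(\theta^*)\ge F^*-\delta-\Delta-\xi .$$

Apply Step 1 conditionally on the sample and combine these inequalities. This gives $\mathbb EF(\hat{\mathbf v})\ge F^*-\frac1{8h}-13\delta$.

If $\psi\ge0$, then $F(\hat{\mathbf v})\ge1$. So $F^*\le(1+\frac1{8h})\mathbb EF(\hat{\mathbf v})+\varepsilon$, and the ratio follows. ∎

## 4 Conclusions and Future Work

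Adding prices and correlated rounding to α-pass raises its guarantee from $13/15$ to $10/11-\varepsilon$, in time linear in the input. The constant $10/11$ is the exact threshold for algorithms with a constant number of passes and memory sublinear in the number of values. The same routine asymptotically halves the exponent of generalized α-pass, and Theorem 3.2 shows that this exponent cannot stay bounded unless FPT = W[1].

### Future directions

Our results are theoretical, and we have not optimized the dependence on ε. A practical implementation would need far fewer rounds than our analysis prescribes. For algorithms with unrestricted memory, the optimality of $10/11$ in almost linear time rests on the light bulb problem, and it would be useful to base it on a worst-case assumption. Finally, it is open whether the ratio $1-\varepsilon$ can be reached with an exponent of $R$ asymptotically smaller than $1/(8\varepsilon)$.
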